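\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tdot}{\dot{\theta}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}{Remark}

\title{Exact posterior sampling for Gibbs random fields with log-concave priors: one pre-computation, then one simulation per draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference for a Gibbs random field (GRF) usually relies on simulation from the likelihood, whose normalizing constant is unknown. Simulating offline on a grid saves time but makes the inference approximate. We show that pre-computation can be made exact at the smallest possible worst-case cost per draw. Suppose that the sufficient statistics lie in a known finite set, that the parameter space is compact and convex, and that the likelihood can be simulated exactly. After one pre-computation, which involves neither data nor prior, our sampler answers $T$ requests. Each request consists of an observed graph and a log-concave prior, and may depend on the earlier answers. Every answer is an exact posterior draw given the past and, with high probability, every answer costs exactly one simulation. For integer statistics and a fixed parameter space, the size of the pre-computation is polynomial, of high degree, in the range of the statistics and in $\log T$. No exact sampler that learns the model only through simulated statistics can guarantee a rate below one simulation per draw, and the result fails without log-concavity. Cost is measured in simulations. The proof rests on a self-concordant form of Pr\'ekopa's theorem.
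\end{abstract}

\section{Introduction}

The likelihood of a Gibbs random field (GRF), such as the autologistic model or an exponential random graph model, contains a normalizing constant $Z(\theta)$ that cannot be evaluated. The posterior distribution is then called doubly intractable. Most algorithms for it simulate from the likelihood, and these simulations dominate their cost; see \citet{haran26} for a recent review. The classical exact methods have complementary drawbacks:
\begin{itemize}
\item rejection sampling \citep{rubin84} gives independent draws, but each draw waits until a simulation reproduces the observed statistics;
\item the auxiliary variable method \citep{moller06} and the exchange algorithm \citep{murray06} use one simulation per iteration, but their output is correlated and has the right law only in the limit.
\end{itemize}

\citet{boland18} observed that these methods forget every simulation as soon as it has been used. They proposed to store simulated statistics on a grid and to estimate all ratios of normalizing constants from this table. They also pointed out that a single table can serve every graph on the same state space. The price is a bias, which does not decrease as the chain runs. The same holds for the surrogates of \citet{moores15}, \citet{park20} and \citet{bazahica26}, and for the independent sampler of \citet{bhattacharya21}, which interpolates the normalizing constant. \citet{habeck20} bound errors of this kind. Adaptive algorithms \citep{atchade13,liang16,hofstadler26} keep improving their estimate of $Z$ during the run, and their bias disappears only asymptotically. \citet{boland18} close by asking how to analyse a grid that grows with the chain.

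In this paper we show that a growing table can have no bias at all. Our sampler receives a graph and a log-concave prior, draws $\theta$ using the table, simulates once at $\theta$ and adds the result to the table. Theorem~\ref{thm:main} concerns finitely valued statistics and a compact convex parameter space. It states that $\theta$ follows the posterior exactly, conditionally on everything that the user has seen. The graph and the prior may change at each step in response to earlier answers. For integer statistics bounded by $Q$ and parameters in $[-1,1]^d$, with $d$ fixed, the expected number of simulations for $T$ answers is at most
\[
T+\mathrm{poly}(Q,\log T),
\]
pre-computation included. Repeating one request gives independent posterior draws. Varying it reproduces the ideal Gibbs sampler of a hidden or hierarchical model, as if $Z$ were known. We assume nothing about asymptotic normality, correlation decay or the Fisher information, so phase transitions and near-degenerate graph models are covered. Proposition~\ref{prop:lower} shows that the coefficient of $T$ cannot be reduced.

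The difficulty is that each answer reveals something about the table, so that later answers tend to depend on earlier ones. We therefore follow the law of the table conditionally on the answers. Pr\'ekopa's theorem says that one simulation at the answer restores at least as much information as the answer has used. A stronger form of that theorem lets us control the conditional law for a number of steps that is exponential in a power of the initial sample size.

Several ingredients come from earlier work. Treating the density of states as the unknown parameter goes back to \citet{vardi85} and \citet{kong03}, and our cost model is the one used by \citet{harris24} for partition functions. Exact sampling from an unknown source is the subject of Bernoulli factories \citep{keane94,nacu05}. Our positivity argument is in the spirit of P\'olya's theorem on positive polynomials, which was used for factories by \citet{mossel05} and \citet{morina22}, and it is carried out by the saddlepoint method \citep{daniels54}. The variational formula behind Proposition~\ref{prop:curv} is a local form of the theorem of \citet{prekopa73}, of the type found by \citet{ball03}.

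Section~\ref{sec:alg} describes the sampler. Section~\ref{sec:theory} states its guarantees and the lower bound. Section~\ref{sec:appl} applies them to standard models and Section~\ref{sec:concl} lists open problems. The longer proofs are in the Appendix.

\section{An exact pre-computing sampler}\label{sec:alg}

\subsection{Preliminary notation}

A GRF on a finite set $\Yset$ has likelihood
\[
f(y\,|\,\theta)=\frac{\exp\{\theta\cdot s(y)\}}{Z(\theta)}\,,\qquad \theta\in\Theta\subset\rset^d .
\]
We make two assumptions.
\begin{itemize}
\item \textbf{(A1)} $\Theta\subset[-1,1]^d$ is compact and convex. The statistic $s$ takes its values in a known set $\Sset$ of $K$ points, and $\|x\|_1\le Q$ for $x\in\Sset$, where $Q\ge1$.
\item \textbf{(A2)} Every prior is a log-concave probability measure on $\Theta$, that is, it has a log-concave density on some affine subspace. Point masses are included.
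\end{itemize}
Any compact parameter space can be placed in the cube by rescaling $s$. Let $\mu_x$ be the number of $y\in\Yset$ with $s(y)=x$. The vector $\mu$, called the density of states, is unknown and may have zero entries. A \emph{simulation} at $\theta\in\Theta$ returns $s(X)$ for a fresh draw $X\sim f(\,\cdot\,|\,\theta)$. The sampler learns about $\mu$ in no other way.

For $z\in\mathbb C^{\Sset}$ put
\[
Z_z(\theta):=\sum_{x\in\Sset}z_xe^{\theta\cdot x},
\]
so that $Z=Z_\mu$. Products and exponentials of vectors are taken coordinatewise. We write $z^k=\prod_xz_x^{k_x}$ and $|k|=\sum_xk_x$, and $\delta_x$ is the indicator vector of $x$. The notation $z\ge0$ always excludes $z=0$. For such $z$, the symbols $\ex_{z,\theta}$ and $\var_{z,\theta}$ refer to the distribution $f_{z,\theta}(x):=z_xe^{\theta\cdot x}/Z_z(\theta)$ on $\Sset$. For complex $g$, $\var\,g=\ex|g-\ex g|^2$.

\subsection{Requests and exactness}

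At time $t$ the user submits a \emph{request}, made of a graph $y_t$ and a prior $p_t$. Let $\gamma_t$ be the probability measure proportional to $e^{\theta\cdot s(y_t)}p_t(\rmd\theta)$, which is log-concave. The posterior is
\[
\pi_t(\rmd\theta)=\frac{\gamma_t(\rmd\theta)}{W_t(\mu)Z(\theta)}\,,\qquad\text{where}\qquad W_\gamma(z):=\int\frac{\gamma(\rmd\theta)}{Z_z(\theta)}\,,\quad W_t:=W_{\gamma_t}.
\]
Up to a known factor, $W_t(\mu)$ is the model evidence. A request may depend on the earlier answers and on the user's own random numbers. The user does not see the sampler's simulations. We call a sampler \emph{exact} if its $t$-th answer has law $\pi_t$, conditionally on those random numbers and on the earlier answers. The whole sequence of requests and answers then has the same law as it would if $Z$ were known.

\subsection{Pre-computation step}

Divide the cube into $\lceil 2Q\rceil^d$ equal cubes and pick a point of $\Theta$ in each one that meets $\Theta$. This gives a grid $\mathfrak G=\{\tdot_1,\dots,\tdot_M\}$ with $M\le(2Q+1)^d$, and each $\theta\in\Theta$ is within $1/Q$ of a grid point in the supremum norm. As in \citet{boland18}, we make $n$ simulations at each grid point. We keep only the pooled counts $k=(k_x)_{x\in\Sset}$, which we call the \emph{table}. Write
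\[
G_0(z):=\prod_{m=1}^MZ_z(\tdot_m)^n=\sum_{|k|=nM}D_0(k)z^k .
\]
The table equals $k$ with probability $D_0(k)\mu^k/G_0(\mu)$.

\subsection{Online step}

The sampler uses positive weights $c_t(k)$, for $|k|=nM+t$, and $b_t(k,\theta)$, for $|k|=nM+t-1$. They depend on $\gamma_1,\dots,\gamma_t$ but not on $\mu$. For $t\ge1$ set
\[
D_t(k,\theta):=\sum_{x:\,k_x\ge1}e^{\theta\cdot x}\,b_t(k-\delta_x,\theta).
\]
For some $\beta\in(0,1)$ and all values of the arguments, we require that
\begin{equation}\label{eq:weights}
\int b_t(k,\theta)\gamma_t(\rmd\theta)=c_{t-1}(k)\quad(1\le t\le T),\qquad \beta\le\frac{D_t}{c_t}\le\frac1\beta\quad(0\le t\le T).
\end{equation}

\begin{algorithm}
\caption{Exact pre-computing sampler}\label{alg:main}
{\bf (1) Pre-computing}
\begin{algorithmic}[1]
\State Make $n$ simulations at each point of $\mathfrak G$ and form the table $k$.
\State \emph{Test:} keep $k$ with probability $\beta c_0(k)/D_0(k)$. Otherwise repeat part (1).
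\end{algorithmic}
{\bf (2) Answering request $t=1,2,\dots$}
\begin{algorithmic}[1]
\State Draw $\theta$ from $b_t(k,\theta)\gamma_t(\rmd\theta)/c_{t-1}(k)$.
\State Make one simulation $x$ at $\theta$ and set $k'=k+\delta_x$.
\State \emph{Test:} with probability $\beta c_t(k')/D_t(k',\theta)$, return $\theta$ and replace $k$ by $k'$.
\State Otherwise discard $\theta$ and the table, run part (1) again, and treat the pending request as request number $1$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:exact}
If the weights are positive and satisfy \eqref{eq:weights}, then Algorithm~\ref{alg:main} is exact for the first $T$ requests. Given its past, each test fails with probability at most $1-\beta^2$.
\end{prop}

The mechanism is that the simulation at $\theta$ contributes the factor $1/Z(\theta)$ required by the posterior, and the test removes all other unwanted dependence on $\theta$. Since a failure destroys the table, we need weights for which $\beta$ is extremely close to one.

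\subsection{Choice of the weights}\label{sec:weights}

Define
\[
G_t(z):=\frac{G_0(z)}{W_1(z)\cdots W_t(z)}\,,
\]
which is homogeneous of degree $nM+t$. If $G_t(z)$ and $G_t(z)/Z_z(\theta)$ were polynomials with positive coefficients, these coefficients would satisfy \eqref{eq:weights} with $\beta=1$. In general they are not polynomials. We therefore apply Cauchy's coefficient formula on part of the torus only.

Fix an integer $P$ and set
\begin{equation}\label{eq:param}
n=P^{60},\qquad r=P^{-20},\qquad \beta=1-e^{-P^2},\qquad\text{where}\quad P\ge\max\{P_0,K,Q,\log(TM)\}.
\end{equation}
Here $P_0$ is a large absolute constant. For $z\ge0$ and $g\in\mathbb C^\Sset$, let
\[
\sigma_z(g):=\max_{m\le M}\{\var_{z,\tdot_m}(g)\}^{1/2}.
\]

Given $t$ and a table with $|k|=nM+t$, split $\Sset$ into the frequent values $B=\{x:k_x\ge P^{16}\}$ and the rare values $A=\Sset\setminus B$. Let $k_A$ and $k_B$ be the two parts of $k$. Then $|k_A|\le P^{17}<n$, so $B$ is not empty. Let $\hat z$ minimise
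\begin{equation}\label{eq:zhat}
G_t(z)\,z^{-k_B}\,Z_z(\tdot_1)^{-|k_A|}
\end{equation}
over probability vectors supported on $B$. Put $\hat\lambda_x=\partial_{z_x}\log G_t(\hat z)$ and
\begin{equation}\label{eq:base}
\bar z_x:=\begin{cases}\hat z_x,&x\in B,\\ (k_x+1)/\hat\lambda_x,&x\in A,\end{cases}
\qquad \bar\chi(\tau):=\mathbf 1\{\sigma_{\hat z}(e^{i\tau})\le2r\}.
\end{equation}
With $\rmd\tau$ the uniform probability measure on the torus $(\rset/2\pi\mathbb Z)^\Sset$, define
\[
\langle F\rangle_{t,k}:=\int\bar\chi(\tau)\,F(\bar ze^{i\tau})\,(\bar ze^{i\tau})^{-k}\,\rmd\tau .
\]
Our weights are
\begin{equation}\label{eq:choice}
c_t(k):=\langle G_t\rangle_{t,k}\,,\qquad b_t(k,\theta):=\big\langle G_t/Z_\bullet(\theta)\big\rangle_{t-1,k}\,.
\end{equation}
When there are no rare values, $\hat z$ maximises $z^k/G_t(z)$, which plays the role of the likelihood of the table \emph{given the answers}. Lemma~\ref{lem:pos} shows that the proposal in Algorithm~\ref{alg:main} is within a factor $1+\bigO(1/P)$ of the posterior in which $\hat z$ replaces $\mu$.

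\section{Analysis of the pre-computing sampler}\label{sec:theory}

\subsection{Curvature of the evidence}

For $z\ge0$ and $g\in\rset^\Sset$, let $H_z[g]$ be the second derivative of $a\mapsto-\log W_\gamma(ze^{ag})$ at $a=0$. Write $\pi_z$ for the probability measure proportional to $\gamma(\rmd\theta)/Z_z(\theta)$. Differentiating twice gives
\begin{equation}\label{eq:H}
H_z[g]=\ex_{\pi_z}\var_{z,\theta}(g)-\var_{\pi_z}(\ex_{z,\theta}\,g).
\end{equation}
The first term is the Fisher information on the density of states carried by one simulation at a posterior draw. The second is the Fisher information carried by the draw itself.

\begin{prop}\label{prop:curv}
Assume {\bf (A1)} and let $\gamma$ be a log-concave probability measure on $\Theta$. For all $z\ge0$ and $g,v\in\rset^\Sset$,
\[
0\le H_{ze^v}[g]\le e^{4\|v\|_\infty}H_z[g].
\]
\end{prop}

The first inequality is Pr\'ekopa's theorem. The second is a self-concordance property in the sense of \citet{bach10}, and it is what allows $T$ to be so large. The two terms of \eqref{eq:H} can cancel almost completely. In such directions the conditional information in the table hardly grows with $t$, whereas the obvious bounds on the error of a saddlepoint approximation grow linearly. Proposition~\ref{prop:curv} shows that the cancellation persists under perturbation, so that the error can be compared with $H$ itself.

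\subsection{Cost of the sampler}

\begin{prop}\label{prop:weights}
Under {\bf (A1)}, {\bf (A2)} and \eqref{eq:param}, the weights \eqref{eq:choice} are well defined, are positive and satisfy \eqref{eq:weights}.
\end{prop}

This holds for every table, including improbable ones. Together with Proposition~\ref{prop:exact}, it gives our main result.

\begin{thm}\label{thm:main}
Assume {\bf (A1)} and {\bf (A2)}, and run Algorithm~\ref{alg:main} with \eqref{eq:param} and \eqref{eq:choice}. For every GRF with statistics in $\Sset$ and every adaptive sequence of $T$ requests:
\begin{enumerate}
\item[(i)] the sampler is exact;
\item[(ii)] with probability at least $1-e^{-P}$, it makes $MP^{60}$ simulations before the first request and exactly one simulation for each request;
\item[(iii)] the expected total number of simulations is at most $T+MP^{60}+1$.
\end{enumerate}
\end{thm}

We have not tried to reduce the exponent $60$. Theorem~\ref{thm:main} counts simulations only, and the weights are $K$-dimensional integrals. These integrals can be avoided at the price of an exponentially small error over the entire run.

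\begin{prop}\label{prop:light}
Under the assumptions of Theorem~\ref{thm:main}, there is a variant of Algorithm~\ref{alg:main} that always makes exactly $MP^{60}+T$ simulations and evaluates no weights. The joint law of its $T$ requests and answers is within $e^{-P}$, in total variation, of the law under an exact sampler. Besides a number of elementary operations that is polynomial in $P$, $M$ and $t$ in expectation, request $t$ needs:
\begin{itemize}
\item the minimiser of \eqref{eq:zhat}, a convex problem in $\log z$, and the first two derivatives of $\log G_{t-1}$ there;
\item on average, $\bigO(1)$ draws from the known distribution proportional to $\gamma_t/Z_{\hat z}$ and $\bigO(1)$ evaluations of each of the $d$-dimensional integrals $W_1,\dots,W_t$.
\end{itemize}
\end{prop}

\subsection{Toy example and lower bound}

Consider the Erd\H{o}s--R\'enyi model with an even number $D$ of dyads. Here $\Sset=\{0,\dots,D\}$ and $Z(\theta)=(1+e^\theta)^D$. Take $\Theta=[-1,1]$, an observed graph with $D/2$ edges and a symmetric prior, and let $\pi$ be the posterior.

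\begin{prop}\label{prop:lower}
Suppose that a sampler answers $T$ copies of this request exactly, for every GRF whose statistic has range $\Sset$. On the Erd\H{o}s--R\'enyi model, its total number $N$ of simulations satisfies
\[
\ex N\ge T\,D\,\ex_\pi\tanh^2(\theta/2).
\]
The right-hand side is $\{1-\bigO(1/D)\}T$ for the uniform prior. It exceeds $TD/5$ for the prior with equal masses at $\pm1$.
\end{prop}

\begin{proof}
We use a standard sequential information argument; see \citet{mendo19} for a counterpart for Bernoulli factories. Assume $\ex N<\infty$. Let $e^h$ be rational and let $\mu'$ be an integer vector with $\mu'_x\propto\mu_xe^{hx}$. A simulation at $\theta$ under $\mu'$ has the law of a simulation at $\theta+h$ under $\mu$. Since $(\log Z)''\le D/4$, each simulation contributes at most $Dh^2/8$ to the Kullback--Leibler divergence. The log-likelihood ratio has bounded increments, so optional stopping and the data processing inequality give
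\[
T\,\KL(\pi\,\|\,\pi')\le\ex N\cdot Dh^2/8,
\]
where $\pi'$ is the posterior under $\mu'$. Now $\KL(\pi\,\|\,\pi')=\frac12h^2\var_\pi\{(\log Z)'\}+o(h^2)$ and $(\log Z)'=\frac D2\{1+\tanh(\theta/2)\}$. As $\pi$ is symmetric, letting $h\to0$ proves the inequality.

For the uniform prior, $v=\tanh(\theta/2)$ has posterior density proportional to $(1-v^2)^{D/2-1}$ on $|v|\le\tanh(1/2)$. Without the truncation $\ex v^2=1/(D+1)$, and the truncation has an exponentially small effect. For the two-point prior, $v^2=\tanh^2(1/2)>1/5$.
\end{proof}

Thus the coefficient of $T$ in Theorem~\ref{thm:main}(iii) cannot be replaced by a smaller absolute constant, and {\bf (A2)} cannot be dropped. A product of $d$ such models gives the same conclusions in dimension $d$.

\section{Applications}\label{sec:appl}

\subsection{Lattice and network models}

Take $\Theta=[-1,1]^2$. The autologistic model on a square lattice with $p$ sites has $Q=\bigO(p)$ and $K,M=\bigO(p^2)$. The edge--triangle model on $p$ nodes has $Q=\bigO(p^3)$, $K=\bigO(p^5)$ and $M=\bigO(p^6)$. In both cases $\Sset$ can be a box of integer points, so we need not know which values are attainable. By Theorem~\ref{thm:main}, $T$ exact independent posterior draws cost $T+\mathrm{poly}(p,\log T)$ simulations on average. The draws may be spread over any number of observed graphs and log-concave priors.

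\subsection{Hidden and hierarchical models}

Many Gibbs samplers involve $Z$ only through a conditional draw of $\theta$ that is a request in our sense. This is the case for:
\begin{itemize}
\item a hidden GRF with a log-concave prior, where $y_t$ is the current latent field;
\item a population of networks whose parameters have a Gaussian prior restricted to $\Theta$, where $p_t$ depends on the current hyperparameters;
\item a prior that is a mixture of log-concave distributions, where $p_t$ is the current component.
\end{itemize}
With Algorithm~\ref{alg:main} in that step, the path of the chain has exactly the law of the ideal Gibbs sampler. With high probability each such step costs one simulation, as an exchange update would. The marginal posterior of $\theta$ need not be log-concave.

\begin{rmk}[Real-valued statistics]
\normalfont
Suppose that only $\|s\|_1\le Q$ is known, and fix $\varepsilon\in(0,1]$. Round each simulated $x$ towards zero to $\tilde x\in(\varepsilon/d)\mathbb Z^d$, and retain it with probability $\exp\{\theta\cdot(\tilde x-x)-\varepsilon\}\in[e^{-2\varepsilon},1]$. Repeating until a value is retained simulates the GRF with rounded statistics, for which $K\le(2Qd/\varepsilon+1)^d$. Let $\tilde Z$ be its normalizing constant.

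Run Algorithm~\ref{alg:main} on the rounded model, rebuilding the table after every $T$ of its answers. Release an answer only if the first attempt of its simulation was retained, and otherwise repeat the request. Given $\theta$, this event has probability $e^{-\varepsilon}\tilde Z(\theta)/Z(\theta)$ and is independent of the table and of the retained value. The released answers are therefore exact for the original model. The expected cost of $T$ of them is at most $e^{4\varepsilon}T+\bigO(MP^{60})$.
\end{rmk}

\section{Conclusion}\label{sec:concl}

Under {\bf (A1)} and {\bf (A2)}, a table simulated once on a regular grid converts likelihood simulations into exact posterior draws, one for one. It does so for all data sets and all log-concave priors at once, and its initial size depends on the number of draws only through a logarithm.

The result is theoretical, and three questions remain. The table is polynomial in the size of the graph for a fixed integer-valued model, but our bound is far too large for practice and we do not know the smallest sufficient size. The bound is also exponential in $d$, so only the cost per draw escapes the curse of dimensionality. Finally, we have assumed an exact simulator, and it would be useful to know what survives when each simulation is replaced by a few sweeps of a Markov chain.

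\appendix
\section*{Appendix}

Throughout, $C$ and the constants in $\bigO(\cdot)$ are absolute, and $P_0$ is taken large compared with them. By \eqref{eq:param}, $T\le e^P$ and $nM+T\le e^{2P}$.

\paragraph{Exactness of the sampler}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By \eqref{eq:weights}, the proposal is a probability measure and all acceptance probabilities lie in $[\beta^2,1]$. Condition on the user's random numbers and on everything that precedes the construction of the current table. Then $\gamma_t$ is a function of $\theta_1,\dots,\theta_{t-1}$. We claim that the probability of passing the first $t+1$ tests, with answers in $\rmd\theta_1,\dots,\rmd\theta_t$ and final table $k$, is
\begin{equation}\label{eq:inv}
\beta^{t+1}\,\frac{c_t(k)\mu^k}{G_0(\mu)}\,\prod_{j=1}^t\frac{\gamma_j(\rmd\theta_j)}{Z(\theta_j)}\,.
\end{equation}
For $t=0$ this follows from the first test. The induction step is the identity
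\[
\sum_{x:\,k_x\ge1}\mu^{k-\delta_x}\,b_t(k-\delta_x,\theta)\,\gamma_t(\rmd\theta)\,\frac{\mu_xe^{\theta\cdot x}}{Z(\theta)}\,\frac{\beta c_t(k)}{D_t(k,\theta)}=\beta c_t(k)\mu^k\,\frac{\gamma_t(\rmd\theta)}{Z(\theta)}\,.
\]
Since $c_t$ does not depend on $\theta_t$, expression \eqref{eq:inv} is proportional to $\pi_t(\rmd\theta_t)$. Hence, given the earlier answers, the times of earlier failures and the success of the current attempt, the answer has law $\pi_t$. Some attempt succeeds almost surely, and summing over the attempts proves exactness.
\end{proof}

\paragraph{Curvature of the evidence}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Convolving $\gamma$ with a centred Gaussian gives a density $e^{-V}$ on $\rset^d$, with $V$ smooth and convex. The integrands that define \eqref{eq:H} are continuous and grow at most exponentially, so $H_z[g]$ converges as the Gaussian variance tends to zero. It suffices to treat such a density.

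Write $\pi=\pi_z\propto e^{-U}$, where $U=V+\log Z_z$, and let $u(\theta)=\ex_{z,\theta}\,g$. With $X\sim f_{z,\theta}$,
\[
\nabla u=\cov_{z,\theta}(g,X),\qquad \nabla^2U=\nabla^2V+\cov_{z,\theta}(X).
\]
Let $L\varphi=\Delta\varphi-\nabla U\cdot\nabla\varphi$ for $\varphi\in C_c^\infty(\rset^d)$. Integration by parts gives $\ex_\pi L\varphi=0$ and
\[
\ex_\pi(uL\varphi)=-\ex_\pi(\nabla u\cdot\nabla\varphi),\qquad
\ex_\pi(L\varphi)^2=\ex_\pi\{\|\nabla^2\varphi\|_{\rm HS}^2+\nabla\varphi\cdot\nabla^2U\,\nabla\varphi\}.
\]
Expanding the square and using \eqref{eq:H}, we obtain
\begin{multline}\label{eq:var}
H_z[g]+\ex_\pi(u-\ex_\pi u+L\varphi)^2\\
=\ex_\pi\Big[\var_{z,\theta}\{g(X)-\nabla\varphi(\theta)\cdot X\}+\nabla\varphi\cdot\nabla^2V\,\nabla\varphi+\|\nabla^2\varphi\|^2_{\rm HS}\Big].
\end{multline}
The functions $L\varphi$ are dense among the centred functions of $L^2(\pi)$, as in \citet{cfm04}. Indeed, if $w\in L^2(\pi)$ is orthogonal to all of them, then $w$ is smooth and $Lw=0$ by elliptic regularity. Hence $\ex_\pi|\nabla(\xi w)|^2=\ex_\pi(w^2|\nabla\xi|^2)$ for $\xi\in C_c^\infty$. Taking $\xi$ equal to $1$ on large balls, with $\|\nabla\xi\|_\infty\to0$, shows that $w$ is constant.

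Therefore $H_z[g]$ is the infimum over $\varphi$ of the right-hand side of \eqref{eq:var}, and so it is nonnegative. We finish with the perturbation argument of \citet{holley87}. Replacing $z$ by $ze^v$ multiplies each of $\pi_z$ and $f_{z,\theta}$ by at most $e^{2\|v\|_\infty}$. A variance is a minimum of mean squares, and the other two terms are nonnegative and do not involve $z$. The right-hand side of \eqref{eq:var} thus grows by a factor of at most $e^{4\|v\|_\infty}$, for every $\varphi$.
\end{proof}

\paragraph{Estimates in the complex domain}

Let $\mathcal D$ be the set of $w\in\mathbb C^\Sset$ for which the numbers $Z_w(\theta)$, $\theta\in\Theta$, lie strictly on one side of some line through the origin. This set is open and stable under multiplication by nonzero scalars. Each $W_\gamma$ is holomorphic and nonzero on it.

Let $\Gamma$ be any product of at most $e^{2P}$ factors $1/W_\gamma$, with each $\gamma$ log-concave on $\Theta$. Since a point mass at $\tdot$ gives the factor $Z_z(\tdot)$, both $G_t$ and $G_t/G_0$ are of this form. Put
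\begin{equation}\label{eq:lambda}
\lambda_x(w):=\partial_{w_x}\log\Gamma(w)=\sum_\gamma\frac1{W_\gamma(w)}\int\frac{e^{\theta\cdot x}}{Z_w(\theta)^2}\,\gamma(\rmd\theta).
\end{equation}
For $z\ge0$ put $\kappa_x=z_x\lambda_x(z)$, and from now on let $H_z$ be the sum of the forms \eqref{eq:H} over the factors. Proposition~\ref{prop:curv} holds for this sum. We record three elementary facts.

\begin{itemize}
\item[(F1)] If $\tdot$ is a grid point nearest to $\theta\in\Theta$, then $|(\theta-\tdot)\cdot x|\le1$ on $\Sset$. So $e^{\theta\cdot x}/Z_z(\theta)\le e^2e^{\tdot\cdot x}/Z_z(\tdot)$, and hence $\var_{z,\theta}(g)\le e^2\sigma_z(g)^2$. Along a segment from $\theta$ to $\theta'$, the derivative of the mean of $g$ is its covariance with $(\theta'-\theta)\cdot X$. Therefore $|\ex_{z,\theta}\,g-\ex_{z,\theta'}g|\le6Q\sigma_z(g)$ on $\Theta$.

\item[(F2)] Suppose that $\sigma_z(e^{i\tau})\le4r$. After adding a constant to $\tau$, we may assume that $\ex_{z,\tdot_1}e^{i\tau}>0$, and we take each $\tau_x$ in $(-\pi,\pi]$. We then call $\tau$ \emph{normalised}. This mean is at least $1-16r^2$, so (F1) gives
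\[
\ex_{z,\theta}|e^{i\tau}-1|\le40Qr\le40P^{-19}\qquad\text{for all }\theta\in\Theta.
\]

\item[(F3)] Let $\eta=50P^{-19}$. If $|Z_w(\theta)/Z_z(\theta)-1|\le\eta$ on $\Theta$, then $w\in\mathcal D$. Moreover $W_\gamma(w)/W_\gamma(z)$ and $\lambda_x(w)/\lambda_x(z)$ are $1+\bigO(\eta)$, because the integrands at $z$ are positive.
\end{itemize}

\begin{lemma}\label{lem:taylor}
For $z\ge0$ and real $\tau$ with $\|\tau\|_\infty\le1/P$,
\[
\Gamma(ze^{i\tau})=\Gamma(z)\exp\Big\{i\kappa\cdot\tau-\tfrac12H_z[\tau]+\bigO\big(P\|\tau\|_\infty(H_z[\tau]+1)\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $v=\tau/\|\tau\|_\infty$ and $\phi(a)=\frac{\rmd^2}{\rmd a^2}\log\Gamma(ze^{av})$. For $|\mathrm{Im}\,a|\le1/2$, the ratio of $Z_{ze^{av}}(\theta)$ to its value at $\mathrm{Re}\,a$ is an average of unit complex numbers with arguments in $[-1/2,1/2]$. Thus each $\log W_\gamma(ze^{av})$ is holomorphic on this strip and differs by $\bigO(1)$ from its value at $\mathrm{Re}\,a$. It is also $1$-Lipschitz on the real line. Cauchy's estimate gives $|\phi|\le Ce^{2P}$ for $|\mathrm{Im}\,a|\le1/4$.

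For real $a$, Proposition~\ref{prop:curv} gives $0\le\phi(a)\le e^{4|a|}\phi(0)$. Apply the three lines theorem to $e^{-a^2}\phi(a)$ on each side of the real axis:
\[
|e^{-a^2}\phi(a)|\le C\{\phi(0)+1\}\,e^{8P|\mathrm{Im}\,a|},\qquad|\mathrm{Im}\,a|\le1/4 .
\]
Hence $|\phi|\le C\{\phi(0)+1\}$ on the disc $|a|\le1/P$. By the Schwarz lemma, $|\phi(a)-\phi(0)|\le CP|a|\{\phi(0)+1\}$ on that disc. Integrate twice from $0$ to $i\|\tau\|_\infty$ and use $\|\tau\|_\infty^2\phi(0)=H_z[\tau]$.
\end{proof}

The next lemma allows values of small probability to have arbitrary phases.

\begin{lemma}\label{lem:mod}
Let $z\ge0$ and $\sigma_z(e^{i\tau})\le4r$, with $\tau$ normalised. Let $\tau'_x=\tau_x\mathbf 1\{|\tau_x|\le P^{-2}\}$. Then
\begin{equation}\label{eq:mod1}
|\Gamma(ze^{i\tau})|\le2\,\Gamma(z)\exp\Big\{-\frac14H_z[\tau']-\frac{P^{-4}}{10}\sum_{x:\,|\tau_x|>P^{-2}}\kappa_x\Big\}.
\end{equation}
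Consequently, for $0\le t\le T$,
\begin{equation}\label{eq:mod2}
|G_t(ze^{i\tau})|\le2\,G_t(z)\exp\{-n\,\sigma_z(e^{i\tau})^2/2\}.
\end{equation}
For $t=0$, \eqref{eq:mod2} holds for every $\tau$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:taylor} gives $|\Gamma(ze^{i\tau'})|\le2\Gamma(z)e^{-H_z[\tau']/4}$. Every $w$ on the segment from $ze^{i\tau'}$ to $ze^{i\tau}$ satisfies $|w_x-z_x|\le z_x|e^{i\tau_x}-1|$. By (F2), fact (F3) applies along the segment. The change in $\log\Gamma$ along it is therefore
\[
\sum_{x:\,|\tau_x|>P^{-2}}\kappa_x(e^{i\tau_x}-1)\{1+\bigO(\eta)\}.
\]
In this sum $\mathrm{Re}(e^{i\tau_x}-1)=-\frac12|e^{i\tau_x}-1|^2$, and $|e^{i\tau_x}-1|\ge2P^{-2}/\pi$ is much larger than $\eta$. So each term has real part at most $-\kappa_xP^{-4}/10$, which proves \eqref{eq:mod1}. For \eqref{eq:mod2}, apply \eqref{eq:mod1} to $G_t/G_0$ and use the identity
\[
\frac{|G_0(ze^{i\tau})|}{G_0(z)}=\prod_{m=1}^M\{1-\var_{z,\tdot_m}(e^{i\tau})\}^{n/2}.\qedhere
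\]
\end{proof}

\paragraph{Positivity and consistency of the weights}

In the next two lemmas we fix $t\le T$ and a table with $|k|=nM+t$, and take $\Gamma=G=G_t$. We write $F=GR$, where either $R\equiv1$, or $t<T$ and
\[
R(w)=\frac1{W_{t+1}(w)Z_w(\theta)}\qquad\text{for some }\theta\in\Theta.
\]
Thus $\langle F\rangle_{t,k}$ is $c_t(k)$ or $b_{t+1}(k,\theta)$. For $z\ge0$ we have $e^{-2Q}\le R(z)\le e^{2Q}$. The function $F(w)w^{-k}$ is homogeneous of degree zero, so adding a constant to $\tau$ does not change the integrand.

A \emph{cutoff at $z$} is a measurable function from the torus to $[0,1]$ that equals $1$ where $\sigma_z(e^{i\tau})\le r$ and vanishes where $\sigma_z(e^{i\tau})>4r$.

\begin{lemma}\label{lem:pos}
The minimiser $\hat z$ exists and is unique, $\|\log\bar z\|_\infty\le4P$, and $\bar\chi$ is a cutoff at $\bar z$. The number $\langle F\rangle_{t,k}$ is positive, and
\begin{equation}\label{eq:pos}
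\langle F\rangle_{t,k}=R(\hat z)\,c_t(k)\{1+\bigO(1/P)\},\qquad F(\bar z)\bar z^{-k}\le e^{P^{18}}\langle F\rangle_{t,k}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the base point.} The function \eqref{eq:zhat} tends to infinity at the boundary of the simplex on $B$, so it has an interior minimiser. Its logarithm is convex in $\log z$ by Proposition~\ref{prop:curv}. It is strictly convex modulo constants, since it contains the term $(n-|k_A|)\log Z_z(\tdot_1)$. This gives uniqueness. As \eqref{eq:zhat} is homogeneous of degree zero, its whole gradient on $B$ vanishes at $\hat z$:
\begin{equation}\label{eq:saddle}
\kappa_x=\hat z_x\hat\lambda_x=k_x+|k_A|\,f_{\hat z,\tdot_1}(x)\ge P^{16},\qquad x\in B.
\end{equation}
By \eqref{eq:lambda}, $e^{-2Q}\le\hat\lambda_x/|k|\le e^{2Q}$ for all $x\in\Sset$. With \eqref{eq:base} and \eqref{eq:saddle}, this gives $\|\log\bar z\|_\infty\le4P$.

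Keep in \eqref{eq:lambda} only the $n$ factors of a grid point nearest to $\theta$. By (F1),
\begin{equation}\label{eq:rare}
e^{\theta\cdot x}/Z_{\hat z}(\theta)\le e^2\hat\lambda_x/n\qquad(\theta\in\Theta,\ x\in\Sset).
\end{equation}
Hence $f_{\bar z,\theta}(A)=\bigO(P^{-43})$, and so $|\sigma_{\bar z}(e^{i\tau})^2-\sigma_{\hat z}(e^{i\tau})^2|\le r^2$. It follows that $\bar\chi$ is a cutoff at $\bar z$.

\emph{Step 2: the rare values.} The function $\bar\chi$ depends only on the phases in $B$. Fix such phases $\tau$, with $\bar\chi(\tau)=1$ and normalised at $\hat z$. For $\zeta\in\mathbb C^A$ with all $|\zeta_x|\le P^{17}$, let $w$ equal $\hat ze^{i\tau}$ on $B$ and $\zeta_x/\hat\lambda_x$ on $A$. By (F2) and \eqref{eq:rare},
\[
|Z_w/Z_{\hat z}-1|\le40P^{-19}+e^2P^{-42}\le\eta .
\]
So this polydisc lies in $\mathcal D$. By (F3), moving from $0$ to $\zeta$ changes $\log G$ by $\sum_x\zeta_x\{1+\bigO(\eta)\}$, and $R(w)=R(\hat z)\{1+\bigO(\eta)\}$. Since $KP^{17}\eta=\bigO(1/P)$,
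\begin{equation}\label{eq:E}
F(w)=R(\hat z)\,G(\hat ze^{i\tau})\,e^{\sum_x\zeta_x}\{1+E(\tau,\zeta)\},\qquad E=\bigO(1/P),
\end{equation}
where $E$ is holomorphic in $\zeta$.

Integrating over the phases in $A$ extracts a Taylor coefficient. Let $\ex_\zeta$ denote the uniform average over $|\zeta_x|=P^{17}$, $x\in A$. By Cauchy's formula, the coefficient of $\zeta^{k_A}$ in $e^{\sum_x\zeta_x}(1+E)$ is $\ex_\zeta S/\prod_{x\in A}k_x!$, where
\[
S(\tau,\zeta):=1+E(\tau,\zeta)\prod_{x\in A}\sum_{a=0}^{k_x}\frac{k_x!}{(k_x-a)!}\,\zeta_x^{-a}.
\]
As $k_x<P^{16}$ on $A$, the product has modulus at most $(1-1/P)^{-K}\le4$. Thus $S=1+\bigO(1/P)$, and
\begin{equation}\label{eq:rep}
\langle F\rangle_{t,k}=\Lambda\,R(\hat z)\int\bar\chi(\tau)\,\Phi(\tau)\,\ex_\zeta S(\tau,\zeta)\,\rmd\tau .
\end{equation}
The integral is now over the phases in $B$, its integrand is evaluated at the normalised representative, and
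\[
\Lambda:=G(\hat z)\hat z^{-k_B}\prod_{x\in A}\frac{\hat\lambda_x^{k_x}}{k_x!}\,,\qquad \Phi(\tau):=\frac{G(\hat ze^{i\tau})}{G(\hat z)}\,e^{-ik_B\cdot\tau}.
\]

\emph{Step 3: the curvature controls every phase.} Write $H=H_{\hat z}$. For $g\in\rset^B$ put $u(\theta)=\ex_{\hat z,\theta}\,g$. For one factor of $G$, the bilinear form of \eqref{eq:H} at the pair $(g,\delta_x)$ equals
\[
\ex_{\pi_{\hat z}}\big[f_{\hat z,\theta}(x)\{g_x-2u(\theta)+\ex_{\pi_{\hat z}}u\}\big].
\]
Summing over the factors gives $|H[g,\delta_x]-\kappa_xg_x|\le3\kappa_x\sup_\Theta|u|$. Also $H[\delta_x]\le\kappa_x$ by \eqref{eq:H}. Since $H$ is positive semidefinite, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:sup}
|g_x|\le3\sup_\Theta|u|+(H[g]/\kappa_x)^{1/2}.
\end{equation}
Suppose that $\tau\in\rset^B$ has $H[\tau]\le P^4$. The grid factors give $H[\tau]\ge n\sigma_{\hat z}(\tau)^2$, so $\sigma_{\hat z}(e^{i\tau})\le\sigma_{\hat z}(\tau)\le P^{-28}$ and $\bar\chi(\tau)=1$. Apply \eqref{eq:sup} to $g=\tau-\ex_{\hat z,\tdot_1}\tau$, using (F1) and \eqref{eq:saddle}. This shows that $\max\tau-\min\tau\le3P^{-6}$.

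Let $\mathcal C$ be the image of $\{H\le P^4\}$ in the torus. Each point of $\mathcal C$ comes from a vector of this set that is unique up to an additive constant. Its normalised representative is such a vector, and has $\|\tau\|_\infty\le3P^{-6}$.

\emph{Step 4: the frequent values.} On $\mathcal C$, \eqref{eq:saddle} and (F2) give
\[
(\kappa-k_B)\cdot\tau=|k_A|\,\ex_{\hat z,\tdot_1}\tau=\bigO(P^{-2}).
\]
The remainder in Lemma~\ref{lem:taylor} is $\bigO(P\cdot P^{-6}\cdot P^4)$. Hence
\begin{equation}\label{eq:central}
\Phi(\tau)=e^{-H[\tau]/2}\{1+\bigO(1/P)\}\qquad\text{on }\mathcal C.
\end{equation}
Outside $\mathcal C$, a normalised $\tau$ with $\bar\chi(\tau)=1$ either has a coordinate above $P^{-2}$ in modulus, or has $\tau'=\tau$ and $H[\tau]>P^4$. In both cases \eqref{eq:mod1} and \eqref{eq:saddle} give $|\Phi|\le2e^{-P^4/4}$.

Finally, $H[\tau]\le e^{2P}\|\tau\|_\infty^2$ by \eqref{eq:H}, so $H\le1$ on the cube $\|\tau\|_\infty\le e^{-P}$. Therefore
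\[
J:=\int_{\mathcal C}e^{-H[\tau]/2}\,\rmd\tau\ge e^{-1/2}(e^{-P}/\pi)^K\ge e^{-2P^2}.
\]
The part of the integral in \eqref{eq:rep} outside $\mathcal C$ is thus $\bigO(e^{-P^3}J)$, and
\[
\langle F\rangle_{t,k}=\Lambda\,R(\hat z)\,J\,\{1+\bigO(1/P)\}.
\]
The left-hand side is real, by the symmetry $\tau\mapsto-\tau$, and hence positive. Comparison with the case $R\equiv1$ gives the first part of \eqref{eq:pos}. For the second part, evaluate \eqref{eq:E} at $\tau=0$ and $\zeta_x=k_x+1$. Since $k_x!\le(k_x+1)^{k_x}$ and $\sum_{x\in A}(k_x+1)\le P^{17}$, we get $F(\bar z)\bar z^{-k}\le2e^{P^{17}}\Lambda R(\hat z)$. The lower bound on $J$ completes the proof.
\end{proof}

Different tables have different base points. The last lemma shows that this hardly affects the integrals.

\begin{lemma}\label{lem:shift}
Let $z,z'$ be positive vectors with $\|\log z\|_\infty,\|\log z'\|_\infty\le4P$, and let $\chi,\chi'$ be cutoffs at $z,z'$. Put $I(z,\chi)=\int\chi(\tau)F(ze^{i\tau})(ze^{i\tau})^{-k}\rmd\tau$. Then
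\[
|I(z,\chi)-I(z',\chi')|\le e^{-P^{19}}\max\{F(z)z^{-k},\,F(z')(z')^{-k}\}.
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the maximum on the right. Put $v=\log z'-\log z$ and $z_a=ze^{av}$ for $0\le a\le1$. By Proposition~\ref{prop:curv}, $G(z_a)z_a^{-k}$ is log-convex in $a$, so it is at most $e^{2Q}\Xi$. Let
\[
h(a,\tau):=F(z_ae^{i\tau})(z_ae^{i\tau})^{-k},\qquad\rho(a,\tau):=\sigma_{z_a}(e^{i\tau}).
\]
By \eqref{eq:mod2}, (F2) and (F3),
\begin{equation}\label{eq:edge}
|h(a,\tau)|\le4e^{4Q}e^{-P^{20}/2}\,\Xi\qquad\text{whenever }r\le\rho(a,\tau)\le4r .
\end{equation}
Let $\omega(a,\tau)$ equal $1$ for $\rho\le r$, equal $0$ for $\rho\ge2r$, and be linear in $\rho$ in between. Replacing $\chi$ and $\chi'$ by $\omega(0,\cdot)$ and $\omega(1,\cdot)$ changes each integral by at most the bound in \eqref{eq:edge}.

The function $\rho\le1$ is $1$-Lipschitz in $\tau$ for the supremum norm. Changing $a$ by $\epsilon$ multiplies it by at most $e^{|\epsilon|\|v\|_\infty}$. So $\omega$ is Lipschitz, and $|\partial_a\omega|$ and $|v\cdot\nabla_\tau\omega|$ are at most $8P/r$. By holomorphy, $\partial_ah=-i\,v\cdot\nabla_\tau h$. Integration by parts on the torus gives, for almost every $a$,
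\[
\frac{\rmd}{\rmd a}\int\omega h\,\rmd\tau=\int(\partial_a\omega+i\,v\cdot\nabla_\tau\omega)\,h\,\rmd\tau .
\]
The last integrand vanishes unless $r\le\rho\le2r$. The total change is therefore at most $CP^{21}e^{4Q-P^{20}/2}\,\Xi\le e^{-P^{19}}\Xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Lemma~\ref{lem:pos} shows that the weights are well defined and positive. The first part of \eqref{eq:weights} follows from the linearity of $\langle\,\cdot\,\rangle_{t-1,k}$, because $\int G_t(w)Z_w(\theta)^{-1}\gamma_t(\rmd\theta)=G_{t-1}(w)$.

For the second part, let $t\ge1$, $|k|=nM+t$ and $\theta\in\Theta$. Let $\bar z$ and $\bar\chi$ be those of the pair $(t,k)$, and put $F=G_t/Z_\bullet(\theta)$. For $x\in\Sset$ define
\[
a'_x:=e^{\theta\cdot x}\int\bar\chi(\tau)F(\bar ze^{i\tau})(\bar ze^{i\tau})^{-k+\delta_x}\,\rmd\tau .
\]
Then $\sum_xa'_x=c_t(k)$. If $k_x=0$, then $x$ is rare. In that case $\bar\chi$ does not depend on $\tau_x$, and $F$ is holomorphic in $w_x$ on the whole disc, by Step 2 of Lemma~\ref{lem:pos}. Because of the extra factor $w_x$, we get $a'_x=0$.

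If $k_x\ge1$, put $a_x=e^{\theta\cdot x}b_t(k-\delta_x,\theta)$. This is the same integral as $a'_x$, with the base point $\tilde z$ and the cutoff of the pair $(t-1,k-\delta_x)$. By \eqref{eq:pos},
\[
e^{\theta\cdot x}F(\tilde z)\tilde z^{-k+\delta_x}\le e^{P^{18}}a_x
\]
and
\[
e^{\theta\cdot x}F(\bar z)\bar z^{-k+\delta_x}=f_{\bar z,\theta}(x)\,G_t(\bar z)\bar z^{-k}\le e^{P^{18}}f_{\bar z,\theta}(x)\,c_t(k).
\]
Lemma~\ref{lem:shift}, applied at time $t-1$, gives $|a_x-a'_x|\le e^{-P^{18}}\{a_x+f_{\bar z,\theta}(x)c_t(k)\}$. Summing over $x$,
\[
|D_t(k,\theta)-c_t(k)|\le e^{-P^{18}}\{D_t(k,\theta)+c_t(k)\}.
\]
This implies $\beta\le D_t/c_t\le1/\beta$.

For $t=0$, the number $D_0(k)$ is the integral that defines $c_0(k)$, with no cutoff. By \eqref{eq:mod2} and \eqref{eq:pos}, the two differ by at most $2e^{P^{18}-P^{20}/2}c_0(k)$, and the same conclusion follows.
\end{proof}

\paragraph{Cost and implementation}

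\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:exact} and~\ref{prop:weights}. Each test fails with conditional probability at most $2e^{-P^2}$. The probability of a failure among the first $T+1$ tests is at most $2(T+1)e^{-P^2}\le e^{-P}/2$, which gives (ii).

Let $N_f$ be the total number of failures. It has finite mean, since a restart followed by an answer succeeds with probability at least $\beta^4$. There are at most $T+1+2N_f$ tests, so $\ex N_f\le2e^{-P^2}(T+1+2\ex N_f)$. Hence $\ex N_f\le8e^{P-P^2}$. Each failure costs at most $nM+1\le e^{2P}$ further simulations, which gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:light}]
Omit both tests of Algorithm~\ref{alg:main}. To draw the proposal for request $t$, use the notation of Lemma~\ref{lem:pos} for the pair $(t-1,k)$ and repeat the following trial. Draw independently:
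\begin{itemize}
\item $\theta$ from the probability measure $R(\hat z)\gamma_t(\rmd\theta)\propto\gamma_t(\rmd\theta)/Z_{\hat z}(\theta)$;
\item $\tau$ from the Gaussian density proportional to $e^{-H[\tau]/2}$ on $\rset^B$ modulo constants;
\item $\zeta$ uniformly on $\{|\zeta_x|=P^{17},\ x\in A\}$.
\end{itemize}
Reject if $H[\tau]>P^4$, which has probability at most $K/P^4$. Otherwise normalise $\tau$ and accept $\theta$ with probability
\[
\tfrac12\,\mathrm{Re}\big\{e^{H[\tau]/2}\,\Phi(\tau)\,S(\tau,\zeta)\big\}=\tfrac12+\bigO(1/P),
\]
where the estimate comes from \eqref{eq:E} and \eqref{eq:central}. The expected number of trials is $\bigO(1)$. Each trial evaluates $W_1,\dots,W_t$ at a bounded number of points and makes no simulation.

By Step 3 of Lemma~\ref{lem:pos}, the set $\{H\le P^4\}$ and its image $\mathcal C$ correspond bijectively modulo constants, with constant Jacobian. So the density of the accepted $\theta$ with respect to $\gamma_t$ is proportional to \eqref{eq:rep}, with the integral restricted to $\mathcal C$. By Step 4, this equals $b_t(k,\theta)\{1+\bigO(e^{-P^3})\}$. The variant can therefore be coupled with Algorithm~\ref{alg:main} so that all answers agree, except with probability at most $e^{-P}/2+CTe^{-P^3}\le e^{-P}$.
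\end{proof}

\end{document}
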